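\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\zv}{\boldsymbol{z}}
\newcommand{\Lf}{\mathsf{L}}
\newcommand{\Rf}{\mathsf{R}}
\newcommand{\Ef}{\mathsf{E}}
\newcommand{\Sf}{\mathsf{S}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Worst-Case Equivalence of Empirical Risk Functions to Single Data Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of empirical risk functions that a learning algorithm must consult in the worst case is characterized up to a factor that depends only on the accuracy.
Empirical risk minimization with $f$-divergence regularization consults one such function, for every divergence and every transformation of the risk. Cross-validation, data-dependent reference measures, bagging, and mini-batch methods consult several.
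For bounded losses in the general setting of learning, it is shown that: $i)$ a problem that can be learned from $r$ data points can be learned from $r$ empirical risk functions; and $ii)$ for all $r$ and $\varepsilon$, there is a learnable problem in which $O(r\varepsilon^{-2}\log(2/\varepsilon))$ data points yield excess risk $\varepsilon$, whereas every algorithm that consults $r$ empirical risk functions has the largest possible worst-case excess risk at every sample size.
The latter holds even if the functions are known exactly at all models and are computed on overlapping, adaptively chosen resamples.
Hence, a number of empirical risk functions suffices for all learnable problems if and only if it tends to infinity with the sample size.
\end{abstract}

\section{Introduction}

Empirical risk minimization (ERM) replaces a training dataset by a single function, which assigns to each model its average loss~\cite{vapnik}. When this function converges uniformly to the population risk, minimizing it is enough for learning. There are, however, learnable problems in which uniform convergence fails and ERM overfits. In the best known example, stochastic convex optimization in a Hilbert space, regularization restores learning~\cite{ssss}.

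A broad family of regularizers is obtained by optimizing over probability measures on the models and penalizing an $f$-divergence from a reference measure. This problem, known as ERM-$f$DR, is studied in \cite{alquier,daunas,daunasJ}, and the case of relative entropy in~\cite{perlaza}.
Daunas, Esnaola, Perlaza, and Poor \cite{daunas} showed that the solution reweights the reference measure by a function of the empirical risk, and that a change of divergence amounts to a transformation of that risk. The whole family thus draws on the same information about the data. Practical schemes enlarge this information by evaluating the empirical risk on several parts of the dataset, for instance to learn the reference measure \cite{parrado} or to aggregate solutions~\cite{breiman}. This raises the question of how many empirical risk functions are needed when the processing applied to them is unrestricted.

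Earlier negative results restrict that processing. The failure of empirical risk minimizers in convex problems is established in \cite{ssss,feldman,burla}. In \cite{amir}, full-batch gradient methods are shown to need more iterations than stochastic gradient descent, in a setting where one regularized empirical risk is statistically sufficient. In multiclass classification, proper learners \cite{daniely} and local regularizers \cite{asilis,hou} can fail on learnable classes. In the opposite direction, precise mini-batch gradients can simulate learning from samples if the differentiable model is designed for this purpose~\cite{abbe}. Here the loss is the one specified by the learning problem.

This work determines the required number of empirical risk functions. Firstly, a short simulation argument shows that the sample complexity is an upper bound. Secondly, and this is the main result, the bound is tight up to a factor that depends only on the accuracy, no matter how large the dataset is. In the worst case, an exact average of arbitrarily many losses is therefore worth a constant number of data points. In particular, no combination of regularization, risk transformation, and validation on a fixed number of folds learns every learnable problem.

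The method of proof is to construct many datasets whose best models differ but whose empirical risks coincide exactly. Exact coincidence imposes far more linear equations than there are values of the loss. These equations are solved on the finite groups without short coset cycles constructed by Otto \cite{otto,otto2}, by means of an additive decomposition of functions of words. Learnability is proved by sample compression \cite{littlestone,david}.

\section{The Learning Problem}

For a positive integer $n$, let $[n]=\{1,\ldots,n\}$.
A \emph{problem} consists of a countable set $\set{M}$ of \emph{models}, a countable set $\set{Z}$ of \emph{data points}, and a loss $\ell:\set{M}\times\set{Z}\to[0,1]$. This is the general setting of \cite{vapnik,ssss}. A dataset $\zv=(z_1,\ldots,z_n)$ and a probability measure $\mu$ on $\set{Z}$ induce the \emph{empirical risk} and the \emph{population risk}
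\begin{equation}
\Lf_{\zv}(\theta)\triangleq\frac1n\sum_{j=1}^n\ell(\theta,z_j),\quad
\Rf_\mu(\theta)\triangleq\int\ell(\theta,z)\,\mathrm{d}\mu(z).
\end{equation}
An algorithm maps a dataset to a possibly random model $\hat\theta$. Its \emph{worst-case excess risk} is
\begin{equation}
\Ef_n\triangleq\sup_\mu\Big(\mathbb{E}\,\Rf_\mu(\hat\theta)-\inf_{\theta\in\set{M}}\Rf_\mu(\theta)\Big)\in[0,1],
\end{equation}
where the $n$ data points are independent with law $\mu$. The \emph{sample complexity} $\Sf(\varepsilon)$ is the least $n$ for which some algorithm achieves $\Ef_n\le\varepsilon$. The problem is \emph{learnable} if $\Sf(\varepsilon)<\infty$ for all $\varepsilon>0$.

\section{Learning from Empirical Risk Functions}

\subsection{Problem Formulation}

A \emph{query} is a nonempty tuple $(j_1,\ldots,j_l)$ of indices in $[n]$, with repetitions allowed. Its \emph{answer} is the empirical risk of $(z_{j_1},\ldots,z_{j_l})$, given exactly as a function on $\set{M}$.

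\begin{definition}[$r$-query algorithm]
\label{DefQuery}
An $r$-query algorithm has, for each $n$, an integer $b_n\ge1$, and acts on $\zv\in\set{Z}^n$ as follows.
\begin{enumerate}
\item It receives an independent random seed and a message in $[b_n]$. The message is an arbitrary function of $\zv$.
\item It makes $r$ queries of length at most $b_n$ and obtains answers $\Lf_1,\ldots,\Lf_r$. Each query is a function of the seed, the message, and the earlier answers.
\item From the seed, the message, and the answers, it forms a probability measure $Q$ on $\set{M}$.
\item It draws $\hat\theta$ from a probability measure of the form
\begin{equation}
\label{EqReweight}
P(\theta)=\psi\big(\Lf_1(\theta),\ldots,\Lf_r(\theta)\big)\,Q(\theta),
\end{equation}
where the function $\psi$ may depend on $\zv$ in any way.
\end{enumerate}
\end{definition}

The basic case has a constant message and $\psi\equiv1$. The message and the function $\psi$ are included so that the lower bound also covers data-driven tuning. The integers $b_n$ may grow arbitrarily fast, and computation is not limited.

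\subsection{Solution to the Problem}

The first theorem shows that each empirical risk function can play the role of one data point.

\begin{theorem}
\label{TheoUpper}
If $\Sf(\varepsilon)\le r\le n$, then some $r$-query algorithm achieves $\Ef_n\le\varepsilon$. It queries $r$ disjoint blocks of size $\lfloor n/r\rfloor$, ignores the message, and uses $\psi\equiv1$.
\end{theorem}
\begin{IEEEproof}
For each function that is the empirical risk of a dataset of size $\lfloor n/r\rfloor$, fix one such dataset. Replace each answer by a uniformly chosen point of the dataset fixed for it. The resulting $r$ points are independent with a common law $\mu'$. Given an answer, the expected loss function of the chosen point equals that answer, and thus $\Rf_{\mu'}=\Rf_\mu$. Apply to these points an algorithm that achieves $\Ef_r\le\varepsilon$.
\end{IEEEproof}

The main theorem shows that, in general, averaging more data points inside each query brings no substantial improvement. For a positive integer $J$, let
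\begin{equation}
\varepsilon_J\triangleq\frac4J+\sqrt{\frac{\log(3J^2)}{2J}}.
\end{equation}

\begin{theorem}
\label{TheoMain}
For all positive integers $r$ and $J$, there exists a learnable problem such that:
\begin{enumerate}
\item[$(a)$] a deterministic algorithm achieves $\Ef_n\le\varepsilon_J$ with $n=(2r+2)J$ data points; and
\item[$(b)$] every $r$-query algorithm has $\Ef_n=1$ for every $n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The problem is constructed in Section~\ref{SecConstruction}. Learnability and $(a)$ are proved in Section~\ref{SecSamples}, and $(b)$ in Section~\ref{SecQueries}.
\end{IEEEproof}

Let $\mathsf{K}(d,\varepsilon)$ be the least $r$ such that every problem with $\Sf(\varepsilon)\le d$ admits an $r$-query algorithm with $\Ef_n\le\varepsilon$ for some $n$. Let $J(\varepsilon)=O(\varepsilon^{-2}\log(2/\varepsilon))$ be the least $J$ with $\varepsilon_J\le\varepsilon$.

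\begin{corollary}
For all $\varepsilon\in(0,1)$ and all integers $d\ge4J(\varepsilon)$,
\begin{equation}
\Big\lfloor\frac{d}{2J(\varepsilon)}\Big\rfloor\le\mathsf{K}(d,\varepsilon)\le d.
\end{equation}
Moreover, given positive integers $r_1,r_2,\ldots$, every learnable problem admits an algorithm that makes $r_n$ queries at sample size $n$ and achieves $\Ef_n\to0$ if and only if $r_n\to\infty$.
\end{corollary}
\begin{IEEEproof}
The bounds follow from Theorem~\ref{TheoUpper} and from Theorem~\ref{TheoMain} with $r=\lfloor d/(2J(\varepsilon))\rfloor-1$. If $r_n\to\infty$, apply Theorem~\ref{TheoUpper} with $\min\{r_n,n\}$ blocks. Otherwise, $r_n=r$ infinitely often for some $r$, and Theorem~\ref{TheoMain} applies.
\end{IEEEproof}

\subsection{Examples}

The following schemes are covered by Theorem~\ref{TheoMain}.

\subsubsection{ERM-$f$DR with a Transformed Risk}
Under the conditions of \cite[Theorem~1]{daunas}, the minimizer of $\int v(\Lf_{\zv})\,\mathrm{d}P+\lambda D_f(P\|Q)$ satisfies
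\begin{equation}
\frac{\mathrm{d}P}{\mathrm{d}Q}(\theta)=\dot f^{-1}\Big(-\frac{\beta+v(\Lf_{\zv}(\theta))}{\lambda}\Big)
\end{equation}
for a normalizing constant $\beta$. This has the form \eqref{EqReweight} with $r=1$, even if $f$, $v$, and $\lambda$ are all chosen after inspecting the data.

\subsubsection{Cross-Validation and Learned Regularizers}
One query per fold determines the empirical risk of every union of $r$ folds. From these functions, an $r$-query algorithm may learn a reference measure or any other regularizer, solve any family of regularized problems, and select among the solutions or mix them.

\subsubsection{Resampling and Mini-Batch Methods}
Bagging regularized minimizers over $r$ bootstrap samples uses $r$ queries. So does any optimization method that accesses the data through the empirical risks of $r$ batches, for any batch sizes and any number of steps on each batch.

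\section{Construction of the Loss Function}
\label{SecConstruction}

The models will be elements of a finite group, and a data point will be a pair $(w,i)$ of a model and a coordinate. The model $w$ has loss close to zero at $(w,i)$. Any $r$ answers will be unchanged when $w$ is multiplied by suitable generators, so that queries cannot identify $w$. On the other hand, the models that do well at $(w,i)$ will behave like a subtree containing $w$, which allows learning under every distribution.

\subsection{Preliminaries}

Let $E$ be a finite alphabet. For $A\subseteq E$, let $A^*$ be the set of finite words with letters in $A$. A \emph{pattern} of length $l$ is a set of concatenations $A_1^*\cdots A_l^*$. The pattern of length zero contains only the empty word. Patterns are closed under the deletion of letters.

The \emph{$m$-type} of a word is the collection of patterns of length at most $m$ that contain it. A function $s:E^*\to\reals$ is \emph{testable} if it depends only on the $m$-type, for some $m$. This is piecewise testability in the sense of Simon~\cite{simon}. Testable functions take finitely many values and form an algebra.

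For a nonempty family $\set{A}$ of subsets of $E$, let $d_{\set{A}}(x)$ be the least $l$ such that $x\in A_1^*\cdots A_l^*$ with $A_1,\ldots,A_l\in\set{A}$, or $\infty$ if there is none. For a positive integer $k$, define
\begin{align}
\chi_{\set{A},k}(x)&\triangleq\max\{0,\,1-d_{\set{A}}(x)/k\},\\
\omega_{\set{A}}(s)&\triangleq\sup_{x\in E^*,\,A\in\set{A},\,y\in A^*}|s(xy)-s(x)|.
\end{align}
The function $\chi_{\set{A},k}$ is testable, equals one at the empty word, does not decrease when letters are deleted, and satisfies $\omega_{\set{A}}(\chi_{\set{A},k})\le1/k$.

\subsection{An Additive Decomposition}

The next two lemmas turn a product of slowly varying functions into a sum of slowly varying functions.

\begin{lemma}
\label{LemSplit}
Let $\set{A}$ and $\set{B}$ be nonempty families of subsets of $E$, let $\delta>0$, and let $s$ be testable with $\omega_{\set{A}}(s)\le\delta$. For all sufficiently large $k$, there is a testable function $t$ such that
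\begin{equation}
\omega_{\set{B}}(t)\le4\delta\quad\text{and}\quad\omega_{\set{A}}(s\chi_{\set{B},k}-t)\le4\delta.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $\chi=\chi_{\set{B},k}$, $d=d_{\set{A}\cup\set{B}}$, and $\sigma=\max|s|$. Let $x_j$ be the prefix of length $j$ of a word $x$. The $m$-type of $x_j$ shrinks as $j$ grows. Hence $s(x_j)$ changes value at most $c$ times, where $c$ depends on $s$ but not on $x$ or $k$.

Define
\begin{equation}
T(x)=\sum_{j=1}^{|x|}s(x_j)\big(\chi(x_j)-\chi(x_{j-1})\big).
\end{equation}
Since $\chi(x_j)$ is nonincreasing and lies in $[0,1]$, it holds that $|T|\le\sigma$ and $\omega_{\set{B}}(T)\le\sigma/k$. The increment of $s\chi-T$ at the $j$th letter is $\chi(x_{j-1})(s(x_j)-s(x_{j-1}))$. Along an appended word in $A^*$ with $A\in\set{A}$, all partial sums of the increments of $s$ have absolute value at most $\delta$. Abel summation then gives $\omega_{\set{A}}(s\chi-T)\le\delta$.

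Let $\tau=\min\{1,\max\{0,2-d/k\}\}$. This function is testable, $\omega_{\set{A}\cup\set{B}}(\tau)\le1/k$, and $\tau=1$ wherever $\chi>0$. Thus $s\chi-\tau T=\tau(s\chi-T)$, and
\begin{equation}
\label{EqTaper}
\omega_{\set{B}}(\tau T)\le\frac{2\sigma}{k},\qquad
\omega_{\set{A}}(s\chi-\tau T)\le\delta+\frac{2\sigma}{k}.
\end{equation}

It remains to approximate $\tau T$ by a testable function. Let $x^{(a)}$ be the prefix of $x$ that is left after deleting the longest suffix $y$ with $d(y)\le a$. For a pattern $\Pi$, the relation $x^{(a)}\in\Pi$ holds if and only if $x\in\Pi A_1^*\cdots A_a^*$ for some $A_1,\ldots,A_a\in\set{A}\cup\set{B}$. Therefore,
\begin{equation}
T_0(x)=\sum_{a=1}^{2k}s(x^{(a)})\big(\chi(x^{(a-1)})-\chi(x^{(a)})\big)
\end{equation}
is testable. Suppose that $\tau(x)>0$. Then $x^{(2k)}$ is empty, and the prefixes $x^{(a)}$ cut $x$ into pieces, each in $A^*$ for some $A\in\set{A}\cup\set{B}$. Compare $T$ and $T_0$ piece by piece. If $A\in\set{A}$, their contributions differ by at most $\delta$ times the decrease of $\chi$ on the piece. If $A\in\set{B}$, they differ by at most $2\sigma/k$, and they agree unless $s$ changes on the piece. Hence $t=\tau T_0$ satisfies $|t-\tau T|\le\delta+2\sigma c/k$ everywhere. Together with \eqref{EqTaper}, this bounds both oscillations by $3\delta+(4c+2)\sigma/k$, which is at most $4\delta$ for large $k$.
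\end{IEEEproof}

\begin{lemma}
\label{LemSum}
For all nonempty families $\set{A}_1,\ldots,\set{A}_p$ and all $\delta>0$, there are integers $k_a\ge1/\delta$ and testable functions $t_a$ such that
\begin{equation}
\prod_{a=1}^p\chi_{\set{A}_a,k_a}=\sum_{a=1}^pt_a,\qquad\omega_{\set{A}_a}(t_a)\le\delta.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The case $p=1$ is immediate. Take a decomposition for $p$ families with tolerance $\delta/(4p)$. Apply Lemma~\ref{LemSplit} to each $t_a$, with $\set{B}=\set{A}_{p+1}$ and a common large $k_{p+1}$, to obtain functions $t_a'$. The functions $t_a\chi_{\set{A}_{p+1},k_{p+1}}-t_a'$, for $a\in[p]$, together with $\sum_at_a'$, form a decomposition for $p+1$ families.
\end{IEEEproof}

\subsection{From Words to Finite Groups}

An \emph{$E$-group} is a group $\Gamma$ generated by $E$ in which the letters are distinct elements of order two. Let $\Gamma_A$ be the subgroup generated by $A\subseteq E$. The following theorem is due to Otto~\cite{otto}; see also \cite[Definitions 3.1 and 3.2 and Section~5]{otto2}. It states the absence of short coset cycles.

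\begin{proposition}[\cite{otto}]
\label{PropOtto}
For every finite $E$ and every $M$, there is a finite $E$-group $\Gamma$ with the following property. If $2\le l\le M$, $h_a\in\Gamma_{A_a}$, and $h_1\cdots h_l=1$, then for some $a$,
\begin{equation}
h_a\in\Gamma_{A_{a-1}\cap A_a}\,\Gamma_{A_a\cap A_{a+1}},
\end{equation}
with indices taken modulo $l$.
\end{proposition}

Let $F$ be the $E$-group whose only defining relations are $e^2=1$. Its elements are the reduced words, and its Cayley graph is a tree. For $x,y\in F$, let $[x,y]$ be the reduced word of $x^{-1}y$, which is the word read along the path from $x$ to $y$. Let $\pi$ denote the evaluation in $\Gamma$ of words and of elements of $F$. The \emph{$m$-type} of $g\in\Gamma$ is the collection of patterns $\Pi$ of length at most $m$ with $g\in\pi(\Pi)$.

The next lemma expresses the local tree structure of these groups, which is studied in \cite{otto,canavoi}, in the form needed here.

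\begin{lemma}
\label{LemLift}
For all $E$, $m$, and $c$, there is a finite $E$-group $\Gamma$ in which any $g_1,\ldots,g_c$ have preimages $\tilde g_1,\ldots,\tilde g_c\in F$ such that $[\tilde g_a,\tilde g_b]$ and $g_a^{-1}g_b$ have the same $m$-type for all $a$ and $b$.
\end{lemma}
\begin{IEEEproof}
Take $\Gamma$ from Proposition~\ref{PropOtto}, with $M$ chosen below.

\emph{Step 1.} Every relation $h_1\cdots h_l=1$ with $l\le M$ and $h_a\in\Gamma_{A_a}$ lifts to a relation $y_1\cdots y_l=1$ with $y_a\in F_{A_a}$ and $\pi(y_a)=h_a$. This is clear for $l=1$. For $l=2$, both factors lie in $\Gamma_{A_1\cap A_2}$, and a lift and its inverse can be used. For $l\ge3$, after a cyclic shift, $h_2=\pi(yy')$ with $y\in F_{A_1\cap A_2}$ and $y'\in F_{A_2\cap A_3}$. By induction, the shorter relation with factors $h_1\pi(y),\pi(y')h_3,h_4,\ldots$ has lifts $\bar y_1,\bar y_3,y_4,\ldots$. Take $y_1=\bar y_1y^{-1}$, $y_2=yy'$, and $y_3=(y')^{-1}\bar y_3$.

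\emph{Step 2.} Any $g_1,\ldots,g_M$ have preimages $x_1,\ldots,x_M$ such that $g_a^{-1}g_b\in\Gamma_A$ implies $[x_a,x_b]\in A^*$. To see this, choose preimages that minimize the sum, over all pairs, of the number of distinct letters in $[x_a,x_b]$. Suppose that the implication fails for some $a$, $b$, and $A$. Let $y_0=x_a,\ldots,y_l=x_b$ be the distinct nearest-point projections of $x_1,\ldots,x_M$ on the path from $x_a$ to $x_b$, in order. Let $A_j$ be the set of letters of $[y_{j-1},y_j]$. Since $l+1\le M$, Step~1 gives $y_0',\ldots,y_l'$ with
\begin{equation*}
\pi(y_j')=\pi(y_j),\quad[y_{j-1}',y_j']\in A_j^*,\quad[y_0',y_l']\in A^*.
\end{equation*}
Replace each preimage $x$ that projects to $y_j$ by $y_j'y_j^{-1}x$. This preserves its image in $\Gamma$. The word between two points with the same projection is unchanged. The old path between points with projections $y_j$ and $y_{j'}$, where $j<j'$, contains the segment from $y_j$ to $y_{j'}$. Only this segment is replaced, by a word with letters in $A_{j+1}\cup\cdots\cup A_{j'}$. Thus no pair gains a letter, while the pair $(a,b)$ loses one. This contradicts minimality.

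\emph{Step 3.} Given $g_1,\ldots,g_c$, for each pair $(a,b)$ and each pattern in the $m$-type of $g_a^{-1}g_b$, add the intermediate points of a corresponding factorization that leads from $g_a$ to $g_b$. The total number of points is bounded in terms of $E$, $m$, and $c$. Let $M$ be this bound and apply Step~2. Since reduction only deletes letters, $[\tilde g_a,\tilde g_b]$ lies in each of those patterns. The converse inclusion of types follows by applying $\pi$.
\end{IEEEproof}

The preimages in Lemma~\ref{LemLift} are called \emph{faithful lifts}. By lifting $1$ and $g$, every $g\in\Gamma$ is represented by a word of the same $m$-type. Hence every function of the $m$-type of words is also defined on $\Gamma$.

\subsection{The Loss Function}

Fix $r$ and an integer $\nu\ge2$, and let $N=\nu^2$. For a subspace $U\subseteq\reals^N$, let $\supp U$ be the set of coordinates at which some vector of $U$ is nonzero. Let $\set{U}$ be the finite family of subspaces $U$ that are spanned by at most $r$ vectors in $\{0,\ldots,\nu\}^N$ and satisfy $|\supp U|\le\nu$. The alphabet is
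\begin{equation}
E=\set{U}\times[\nu^2].
\end{equation}
Let $U_e$ be the subspace in the letter $e$. For $B\subseteq E$, let $U_B=\bigcap_{e\in B}U_e$, with $U_\emptyset=\reals^N$. For a word $y$, let $U_y=U_B$, where $B$ is the set of its letters. Define
\begin{align}
\set{N}_i&=\{B\subseteq E:i\notin\supp U_B\},\quad i\in[N],\\
\set{A}_B&=\{E\setminus\{e\}:e\in B\}.
\end{align}
If $B\in\set{N}_i$, the $i$th standard basis vector belongs to $U_B^\perp=\sum_{e\in B}U_e^\perp$. Write it as $\sum_{e\in B}v_{i,B,e}$, with $v_{i,B,e}\in U_e^\perp$. Choose $\delta>0$ such that
\begin{equation}
\label{EqDelta}
2^{|E|}\delta\le\frac1\nu,\qquad2\delta\sum_{i,B,e}\|v_{i,B,e}\|_\infty\le\frac1\nu.
\end{equation}
For each $i$, Lemma~\ref{LemSum} provides integers $k_{i,B}\ge1/\delta$ and testable functions $t_{i,B}$, with $\omega_{\set{A}_B}(t_{i,B})\le\delta$, such that
\begin{equation}
\label{EqPhi}
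\Phi_i\triangleq\prod_{B\in\set{N}_i}\chi_{\set{A}_B,k_{i,B}}=\sum_{B\in\set{N}_i}t_{i,B}.
\end{equation}
Let $k^\star=\sum_{i,B}k_{i,B}$. Choose $m\ge2k^\star$ such that all functions in \eqref{EqPhi} depend only on the $m$-type. Finally, take $\Gamma$ from Lemma~\ref{LemLift} with $c=2\nu^2+2$. From now on, type means $m$-type.

\begin{lemma}
\label{LemPhi}
For all $i\in[N]$ and all words $x$ and $y$:
\begin{enumerate}
\item[$(a)$] $\Phi_i(\pi(x))\ge\Phi_i(x)\ge\Phi_i(yx)$;
\item[$(b)$] if $i\in\supp U_y$, then $\Phi_i(yx)\ge\Phi_i(x)-1/\nu$; and
\item[$(c)$] if $\Phi_i(x)>0$, then $x$ can be cut into at most $k^\star$ pieces $x'$, each with $i\in\supp U_{x'}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The type of $\pi(x)$ contains that of $x$, which contains that of $yx$. This gives $(a)$.
If $i\in\supp U_y$, then $y$ omits a letter of each $B\in\set{N}_i$. Prepending $y$ thus lowers each factor in \eqref{EqPhi} by at most $\delta$, and $(b)$ follows from \eqref{EqDelta}.
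If $\Phi_i(x)>0$, then for each $B\in\set{N}_i$, the word $x$ can be cut into fewer than $k_{i,B}$ pieces that each omit a letter of $B$. Make all these cuts at once. The set of letters of a resulting piece cannot belong to $\set{N}_i$, which gives $(c)$.
\end{IEEEproof}

The next lemma provides the exact identities on which the lower bound rests.

\begin{lemma}
\label{LemExact}
There is a function $G:\Gamma\to\reals^N$ such that, for all $g\in\Gamma$, $i\in[N]$, and $e\in E$,
\begin{equation}
|G_i(g)-\Phi_i(g)|\le\frac1\nu,\qquad G(ge)-G(g)\in U_e^\perp.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $e\in B\in\set{N}_i$ and $h\in\Gamma_{E\setminus\{e\}}$. Take faithful lifts of $1$, $g$, and $gh$. The words from the first lift to the other two have the form $xy$ and $xy'$, where neither $y$ nor $y'$ contains $e$. Hence $|t_{i,B}(gh)-t_{i,B}(g)|\le2\delta$.
Let $t_{i,B,e}(g)$ be the mean of $t_{i,B}$ over the coset $g\Gamma_{E\setminus\{e\}}$, and define
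\begin{equation}
G(g)=\sum_{i\in[N]}\sum_{B\in\set{N}_i}\sum_{e\in B}t_{i,B,e}(g)\,v_{i,B,e}.
\end{equation}
Replacing each $t_{i,B,e}$ by $t_{i,B}$ yields the vector $(\Phi_i(g))_{i\in[N]}$, so the inequality follows from \eqref{EqDelta}. When $g$ is replaced by $ge$, only the terms indexed by this letter $e$ change, and they lie in $U_e^\perp$.
\end{IEEEproof}

The \emph{component} of index $\nu$ is the finite problem with models $u\in\Gamma$, data points $z=(w,i)\in\Gamma\times[N]$, and loss
\begin{equation}
\label{EqLoss}
\ell(u,z)=\frac{1+1/\nu-G_i(u^{-1}w)}{1+2/\nu}\in[0,1].
\end{equation}
Call $w$ the \emph{center} of $z$, and let $\phi_z(u)=\Phi_i(u^{-1}w)\in[0,1]$. By Lemma~\ref{LemExact},
\begin{equation}
\label{EqClose}
|\ell(u,z)-(1-\phi_z(u))|\le2/\nu.
\end{equation}
The problem in Theorem~\ref{TheoMain} is the disjoint union of the components with $\nu\ge(2r+2)J$. When $u$ and $z$ belong to different components, set $\ell(u,z)=1$ and $\phi_z(u)=0$.

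\section{Analysis of the Sample Complexity}
\label{SecSamples}

Consider first a single component. A \emph{level set} is a pair $D=(z,a)$ with $a\in(0,1]$, and $u\in D$ means $\phi_z(u)\ge a$. Level sets are convex in the following sense.

\begin{lemma}
\label{LemConvex}
Let $u_1,u_2\in D=((w,i),a)$, and let $\tilde u_1$, $\tilde u_2$, and $\tilde w$ be faithful lifts. Then $\pi(\tilde v)\in D$ for every vertex $\tilde v$ on the path from $\tilde u_1$ to $\tilde u_2$.
\end{lemma}
\begin{IEEEproof}
In a tree, $\tilde v$ lies on the path from $\tilde u_j$ to $\tilde w$ for some $j\in\{1,2\}$. Thus $[\tilde v,\tilde w]$ is a suffix of $[\tilde u_j,\tilde w]$, and Lemma~\ref{LemPhi}$(a)$ applies.
\end{IEEEproof}

The next lemma gives a compression scheme whose size does not depend on $\nu$.

\begin{lemma}
\label{LemCompress}
There is a map $\rho$ from finite families of level sets to $\Gamma$ with the following property. Every family $\set{D}$ of at most $\nu^2$ level sets with a common point has a subfamily $\set{D}'$ of size at most $2r+2$ such that
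\begin{equation}
\label{EqCompress}
\phi_z(\rho(\set{D}'))\ge a-1/\nu\quad\text{for all }(z,a)\in\set{D}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For a subspace $U$, let $E(U)=\{e:U\subseteq U_e\}$. Note that $E(\reals^N)=\emptyset$.

\emph{Heights.} Fix a subspace $U\ne\reals^N$. A sequence of subspaces $V_1,\ldots,V_l\supsetneq U$, with $0\le l\le2k^\star$, has pattern $E(V_1)^*\cdots E(V_l)^*$ and height $(l,-\dim V_l)$, where $V_0=\reals^N$. Heights are ordered lexicographically. The \emph{height} of a word, or of an element of $\Gamma$, is the least height of a sequence whose pattern belongs to its type. It is infinite if there is none. In particular, the height of $\pi(x)$ is at most that of $x$.

A nonempty word of finite height can be cut greedily, from the left, into longest pieces $y$ with $U_y\supsetneq U$. This uses the least possible number $l$ of pieces, and the last piece $y$ is a suffix of the last piece of any other such cutting into $l$ pieces. The height is therefore $(l,-\dim U_y)$, and every minimizing sequence has $V_l=U_y$. Call $U_y$ the \emph{terminal subspace}, and let that of the empty word be $\reals^N$. It depends only on the type. The greedy description also shows that heights are nondecreasing along the prefixes of a word.

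\emph{The procedure.} Fix total orders on $\Gamma$ and on the level sets. The state is a pair $(U,C)$, where $C$ is a left coset of $\Gamma_{E(U)}$. It starts at $(\{0\},\Gamma)$, and the following round is repeated.
\begin{enumerate}
\item If every $((w,i),a)\in\set{D}$ has $i\in\supp U$, return the first element of $C$ as $\rho(\set{D})$.
\item Select the first $D=((w,i),a)\in\set{D}$ with $i\notin\supp U$. Let $p$ be the first element of $C\cap D$. For $u\in C$, let $\kappa(u)$ be the height of $p^{-1}u$.
\item Select the first $D'\in\set{D}$ that maximizes $\min_{C\cap D'}\kappa$. Let $u'$ be the first minimizer of $\kappa$ on $C\cap D'$, and let $U'$ be the terminal subspace of $p^{-1}u'$. Move to the state $(U',u'\Gamma_{E(U')})$.
\end{enumerate}
If a step is undefined, let $\rho(\set{D})=1$. For a family as in the statement, it is shown next that every step is defined and that $C$ always contains a common point of $\set{D}$. Assume that $C$ contains one at the start of a round, and let $u$ minimize $\kappa$ among these points.

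\emph{The height $\kappa(u)$ is finite.} Lift $p$, $u$, and the center $w$ of $D$ faithfully. The word $[\tilde p,\tilde u]$ lies in $E(U)^*$ and is obtained from $[\tilde p,\tilde w][\tilde w,\tilde u]$ by deleting letters. Since $p,u\in D$, Lemma~\ref{LemPhi}$(c)$ cuts it into at most $2k^\star$ pieces $y$ with $i\in\supp U_y$. As $i\notin\supp U$, each piece satisfies $U_y\supsetneq U$.

\emph{The point $u$ minimizes $\kappa$ on $C\cap D'$.} Otherwise, by the choice of $D'$, every $D''\in\set{D}$ contains some $u''\in C$ with $\kappa(u'')<\kappa(u)$. Lift $p$, $u$, all these points, and all centers faithfully. This involves at most $2\nu^2+2$ elements. Let $\tilde v$ be the last vertex on the path from $\tilde p$ to $\tilde u$ for which $[\tilde p,\tilde v]$ has height less than $\kappa(u)$. It exists because the empty word has the least height. By monotonicity, its successor is on none of the paths from $\tilde p$ to the points $\tilde u''$. Hence each path from $\tilde u$ to a point $\tilde u''$ passes through $\tilde v$. By Lemma~\ref{LemConvex}, $v=\pi(\tilde v)$ is a common point of $\set{D}$. It lies in $C$ and has $\kappa(v)<\kappa(u)$, a contradiction.

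\emph{The point $u$ lies in the new coset.} Lift $p$, $u$, $u'$, and the center of $D'$ faithfully. Let $\tilde v$ be the last common vertex of the paths from $\tilde p$ to $\tilde u$ and to $\tilde u'$. By Lemma~\ref{LemConvex}, $\pi(\tilde v)\in C\cap D'$. Thus $[\tilde p,\tilde v]$ has height at least $\kappa(u)=\kappa(u')$, and equality holds because it is a prefix. If this height has $l=0$, then $u=u'=p$. Otherwise, the three words $[\tilde p,\tilde v]$, $[\tilde p,\tilde u]$, and $[\tilde p,\tilde u']$ have $l$ greedy pieces and share the first $l-1$. The terminal subspace of the first contains the other two and has the same dimension, so all three equal $U'$. All letters after $\tilde v$ on both paths therefore lie in $E(U')$, which gives $u\in u'\Gamma_{E(U')}$.

\emph{Conclusion.} Each round increases $\dim U$, and a terminal subspace either has dimension at most $r$ or equals $\reals^N$. Hence at most $r+1$ rounds make selections. Let $\set{D}'$ consist of the selected level sets. On $\set{D}'$, the procedure makes the same choices as on $\set{D}$, so $\rho(\set{D}')=\rho(\set{D})$.

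In the final state, let $u\in C$ be a common point of $\set{D}$, and let $((w,i),a)\in\set{D}$. Then $\rho(\set{D})^{-1}w=\pi(yx)$, where $y\in E(U)^*$, and $x$ represents $u^{-1}w$ and has the same type. Since $i\in\supp U\subseteq\supp U_y$, parts $(a)$ and $(b)$ of Lemma~\ref{LemPhi} give \eqref{EqCompress}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{TheoMain}$(a)$ and of learnability]
Let $n=(2r+2)J$, so that every component has $\nu\ge n$. Extend $\rho$ to the union by assigning a fixed model to the empty family and to families that involve several components. Each set $I\subseteq[n]\times[J]$ with $|I|\le2r+2$ defines a candidate
\begin{equation}
\theta_I=\rho\big(\{(z_j,a/J):(j,a)\in I\}\big).
\end{equation}
Since $nJ=(2r+2)J^2$, there are at most $(3J^2)^{2r+2}$ such sets. The algorithm returns a candidate $\hat\theta$ that maximizes $\hat\phi=\frac1n\sum_j\phi_{z_j}$.

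Fix a model $\theta$. Among the $nJ$ level sets $(z_j,a/J)$, those that contain $\theta$ belong to its component, in which $nJ\le\nu^2$. Lemma~\ref{LemCompress}, applied to them, gives
\begin{equation}
\label{EqFit}
\hat\phi(\hat\theta)\ge\hat\phi(\theta)-\frac1J-\frac1n.
\end{equation}
Let $\bar\phi=\int\phi_z\,\mathrm{d}\mu(z)$. The candidate $\theta_I$ depends on at most $2r+2$ data points, which contribute at most $1/J$ to $\hat\phi(\theta_I)-\bar\phi(\theta_I)$. By Hoeffding's lemma, applied conditionally on these points, the contribution of the others is sub-Gaussian with variance proxy $1/(4n)$. The maximal inequality for sub-Gaussian variables yields
\begin{equation}
\label{EqGen}
\mathbb{E}\big[\hat\phi(\hat\theta)-\bar\phi(\hat\theta)\big]\le\frac1J+\sqrt{\frac{\log(3J^2)}{2J}}.
\end{equation}
Combining \eqref{EqClose}, \eqref{EqFit}, and \eqref{EqGen}, and using $n\ge4J$,
\begin{equation*}
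\mathbb{E}\,\Rf_\mu(\hat\theta)-\Rf_\mu(\theta)\le\frac5n+\frac2J+\sqrt{\frac{\log(3J^2)}{2J}}\le\varepsilon_J,
\end{equation*}
which proves $(a)$.

For learnability, let $J'\ge J$ and $n'=(2r+2)J'$. Run the same algorithm with $J'$ on $n'$ data points, using only the models and level sets of the components with $\nu\ge n'$. Data points of the other components have $\phi_z=0$ and loss one at all these models. The argument above thus bounds the excess risk relative to these models by $\varepsilon_{J'}$. Only finitely many models remain. Apply ERM, on sufficiently many further data points, to the finite set formed by them and the first output. The total excess risk is at most $2\varepsilon_{J'}$, which tends to zero as $J'\to\infty$.
\end{IEEEproof}

\section{Analysis of Query Algorithms}
\label{SecQueries}

This section shows that $r$ answers leave the center of the data undetermined, although it is the only good model.

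\begin{IEEEproof}[Proof of Theorem~\ref{TheoMain}$(b)$]
Fix $n$ and an $r$-query algorithm, and consider a component with $\nu\ge\max\{n,b_n\}$. For $w\in\Gamma$, let $\mu_w$ be uniform on $\{w\}\times[N]$. If $u\in\Gamma\setminus\{w\}$, then $u^{-1}w$ is represented by a nonempty word of the same type. Let $e$ be its first letter. By Lemma~\ref{LemPhi}$(c)$, $\Phi_i(u^{-1}w)>0$ requires $i\in\supp U_e$, which holds for at most $\nu$ of the $\nu^2$ coordinates. Since $\Phi_i(1)=1$, it follows from \eqref{EqClose} that
\begin{equation}
\label{EqRisks}
\Rf_{\mu_w}(w)\le\frac2\nu,\qquad\Rf_{\mu_w}(u)\ge1-\frac3\nu\quad(u\ne w).
\end{equation}
The second inequality also holds for models in other components.

Draw $w$ uniformly from $\Gamma$. The data points are $(w,i_j)$, where $i_1,\ldots,i_n$ are independent of $w$. Condition on these coordinates and on the seed. For a fixed message $b\in[b_n]$, run steps 2 and 3 of Definition~\ref{DefQuery} with this message for every $w$.

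Associate with a query the vector $v\in\{0,\ldots,\nu\}^N$ that counts how often each coordinate occurs in it. By \eqref{EqLoss}, its answer at $u\in\Gamma$ depends on $u$ and $w$ only through
\begin{equation}
\label{EqAnswer}
\langle G(u^{-1}w),v\rangle,
\end{equation}
and it equals one outside $\Gamma$. The vectors of the $r$ queries made at $w$ span some $U\in\set{U}$, because they are supported in $\{i_1,\ldots,i_n\}$. Let $H$ be the subgroup generated by $\{U\}\times[\nu^2]$, so that $|H|\ge\nu^2$. By Lemma~\ref{LemExact},
\begin{equation}
\label{EqInvariant}
\langle G(gh),v\rangle=\langle G(g),v\rangle,\quad g\in\Gamma,\ h\in H,\ v\in U.
\end{equation}
This has two consequences.

Firstly, by induction over the queries, all centers in $wH$ produce the same queries and answers. They therefore produce the same $U$, $H$, and $Q$. Hence the cosets $C_b(w)=wH$ partition $\Gamma$ into sets of size at least $\nu^2$, and the measure $Q=Q_{b,w}$ is the same for all $w$ in each set.

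Secondly, by \eqref{EqAnswer} and \eqref{EqInvariant} with $g=1$, each answer takes the same value at all models in $C_b(w)$. If $b$ is the message actually received, the factor $\psi$ in \eqref{EqReweight} is thus constant on $C_b(w)$, and $P(w)\le Q_{b,w}(w)/Q_{b,w}(C_b(w))$, with $0/0=0$.

These ratios sum to at most one over each coset. Summing over all possible messages gives
\begin{equation*}
\Pr[\hat\theta=w]\le\sum_{b=1}^{b_n}\frac1{|\Gamma|}\sum_{w\in\Gamma}\frac{Q_{b,w}(w)}{Q_{b,w}(C_b(w))}\le\frac{b_n}{\nu^2}\le\frac1\nu.
\end{equation*}
After averaging over the coordinates and the seed, there is a $w$ for which $\hat\theta=w$ has probability at most $1/\nu$ under $\mu_w$. By \eqref{EqRisks}, $\Ef_n\ge1-6/\nu$. Letting $\nu\to\infty$ completes the proof.
\end{IEEEproof}

\section{Conclusions}

At any fixed accuracy, the worst-case number of empirical risk functions needed for learning has been shown to be proportional to the sample complexity, regardless of the amount of data available. The representation of ERM-$f$DR as a reweighting by the empirical risk thus entails a limitation that is not removed by the choice of divergence, by a learned reference measure, or by validation on a bounded number of folds.

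The result concerns the general setting of learning. The losses constructed here are real-valued, the components are very large, and the problem in Theorem~\ref{TheoMain} depends on the target accuracy. Whether the same lower bound holds for the zero-one loss, and the exact dependence of $\mathsf{K}(d,\varepsilon)$ on $\varepsilon$, are not settled by this work.

\end{document}
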